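\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\soft}{soft}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp error bounds for sparse projection\\ at an off-centre changepoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{inspect} procedure of Wang and Samworth estimates the direction of a sparse change in mean by solving a penalised problem over either a nuclear norm ball or a Frobenius norm ball. Its guarantees need a squared signal $1/\tau$ times larger than one might expect, where $\tau$ is the relative distance from the changepoint to the boundary. We determine how much of this factor is real, for a single changepoint in independent Gaussian noise. Once the signal-to-noise ratio per active coordinate, measured against a penalty that dominates the noise, exceeds a universal constant, we find the worst-case error of both direction estimators up to constants, for every $\tau$. When this ratio diverges and $\tau\to0$, we find the exact asymptotics of their worst-case correlation with the truth. Both estimators are inconsistent throughout the interior of the gap in the existing theory, when the parameters, including the sparsity, are powers of the sample size. If the dimension exceeds the sparsity by a polynomial factor, no choice of penalty repairs this. The tighter relaxation is the less accurate one there: its limiting worst-case squared tangent error is at least $27/4$ times larger. We also obtain the resulting worst-case limit law of the sample-splitting location estimator for small jumps.
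\end{abstract}

\section{Introduction}

When many data streams are recorded together, a change may be too faint to locate accurately in any one of them, yet clear in a suitable linear combination. Estimating that combination reduces the problem to a univariate one, and also tells the practitioner which streams have changed and in what proportions.

The \texttt{inspect} procedure of \citet{WS}, hereafter WS, is built on this idea. It seeks a sparse leading singular vector of the matrix of CUSUM statistics through a convex problem with an $\ell_1$ penalty $\lambda$. The constraint set is either a nuclear norm ball or a larger Frobenius norm ball, the latter being offered as faster but somewhat less efficient. Suppose that $n$ observations undergo a change of Euclidean size $\vartheta$ in at most $k$ coordinates, at distance $n\tau$ from the nearer endpoint. The natural signal-to-noise ratio per active coordinate is
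\[
r:=\frac{n\tau\vartheta^2}{k\lambda^2}.
\]
WS bound the sine of the angular error by $32(r\tau)^{-1/2}$, and their theorem on the changepoint location requires $r\tau$ to be large. Nothing follows for $1\ll r\ll1/\tau$, although the direction is easy to estimate there by other means.

Our main contribution is to determine the worst-case error of both relaxations whenever $r$ exceeds a universal constant and $\lambda$ is in the range allowed by WS. We work throughout with one changepoint and independent Gaussian noise. For $r\le1/\tau$, the answer is governed by
\[
\kappa=\frac{\log\min\{k,1/(r\tau)\}}{\log r}.
\]
If $r\to\infty$ and $\kappa$ stays away from zero, the worst-case squared tangent of the angular error is asymptotic to
\[
\kappa\quad\text{(nuclear norm)},\qquad\qquad
\max_{0\le s\le1}\frac{\kappa^2s^3(1-s)}{1+\kappa s}\quad\text{(Frobenius norm)}.
\]
Both estimators are therefore inconsistent, and the cheaper one is the better of the two. When $r\ge1/\tau$, the bound of WS can be improved by a factor of order $\log(1/\tau)$, and by no more.

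As an illustration, take $n$ streams of length $n$ with unit variance, and a change of unit size at time $n^{1/2}$ in $n^{1/4}$ streams. The worst-case angle tends to about $14^\circ$ for the Frobenius relaxation, to $45^\circ$ for the nuclear norm relaxation, and to $90^\circ$ for the sparse singular vector that they are designed to approximate. In the example that gives $45^\circ$, every changing stream is individually detectable, yet the nuclear norm solution discards all but one of them. Moreover, neither relaxation is uniformly consistent here even if $\lambda$ is chosen with knowledge of both the data and the truth.

The changepoint location is less affected. With sample splitting, we show that its error is $O_{\PP}\{(1+\kappa)\sigma^2/\vartheta^2\}$ as soon as $r\to\infty$, where $\sigma^2$ is the noise variance. For small jumps, the factor $1+\kappa$ is necessary, and we identify the exact constant.

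Several later works meet the same factor of $1/\tau$. \citet{CW} extend the Frobenius relaxation to group sparsity. Their upper bound on the sine loss is proportional to $\tau^{-1}$ and their minimax lower bound to $\tau^{-1/2}$, so the two match only for $\tau\asymp1$. The bound of \citet{FWS} for a related method with missing data is also proportional to $\tau^{-1}$. Procedures that aggregate CUSUM statistics at each time separately do not pay this price: see \citet{LGS} for testing, and \citet{PCV} and \citet{MGT} for localisation. The last of these points to the extra factor when comparing its sufficient condition with that of WS. We know of no earlier result deciding whether \texttt{inspect} needs it. In sparse principal component analysis, \citet{AW} and \citet{KNV} study the reach and limits of semidefinite relaxation, and \citet{DV} combine the nuclear and $\ell_1$ norms to find approximately rank-one submatrices. The failure described here is a bias caused by the shape of the CUSUM signal, and is present even without noise.

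Section~\ref{Sec:Problem} describes the problem. Sections~\ref{Sec:Direction} and~\ref{Sec:Location} treat the direction and the location respectively, and Section~\ref{Sec:Ext} covers arbitrary tuning and the unrelaxed problem. The main proofs are in Section~\ref{Sec:Proofs}, and auxiliary results are in Section~\ref{Sec:Aux}.

We end with some notation. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_*$ and $\|\cdot\|_{\op}$ are the nuclear and operator norms. The $j$th row and $t$th column of $M$, viewed as vectors, are $M_j$ and $M_{\cdot t}$, and $\mathbf e_j$ is a standard basis vector. We write $\angle(u,v)$ for the acute angle between $u$ and $v$, and $\log_+x:=\max(\log x,0)$. The map $\soft(x,\lambda):=\mathrm{sgn}(x)(|x|-\lambda)_+$ acts entrywise. In finite-sample statements, $C$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal, and $C$ may change between occurrences. Results of WS are numbered as in their arXiv version.

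\section{Problem description}
\label{Sec:Problem}

Let $n\ge6$ and $2\le k\le p$. We observe independent Gaussian vectors $X_1,\ldots,X_n\in\mathbb R^p$ with covariance $\sigma^2I_p$. Their mean is constant except for a jump between times $z$ and $z+1$, equal to
\[
\theta\in\Theta:=\{\theta\in\mathbb R^p:\theta\text{ has at most $k$ non-zero entries},\ \|\theta\|_2=\vartheta\}.
\]
Put $v:=\theta/\vartheta$ and $\tau:=\min(z,n-z)/n$. The CUSUM matrix $T\in\mathbb R^{p\times(n-1)}$ has columns
\[
T_{\cdot t}:=\sqrt{\frac{t(n-t)}n}\biggl(\frac1{n-t}\sum_{s>t}X_s-\frac1t\sum_{s\le t}X_s\biggr).
\]
Then $T=A+E$, where $A=\theta\gamma^\top$ and
\[
\gamma_t:=(n-z)\sqrt{\frac t{n(n-t)}}\quad(t\le z),\qquad
\gamma_t:=z\sqrt{\frac1t-\frac1n}\quad(t>z).
\]
The rows of $E$ are independent centred Gaussian vectors, with
\begin{equation}
\label{Eq:Cov}
\mathrm{Cov}(E_{js},E_{jt})=\sigma^2\sqrt{\frac{s(n-t)}{t(n-s)}},\qquad s\le t.
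\end{equation}

Let $F(M):=\langle T,M\rangle-\lambda\|M\|_1$. We write $\hat v_1$ for a leading left singular vector of a maximiser of $F$ over $\{M:\|M\|_*\le1\}$, and $\hat v_2$ for the corresponding vector when the constraint is $\|M\|_2\le1$. For $\lambda<\|T\|_\infty$, the latter is a leading left singular vector of $S:=\soft(T,\lambda)$ (WS, Proposition~9). Our results hold for every choice of maximiser and singular vector.

Lemma~16 of WS gives
\begin{equation}
\label{Eq:Tail}
\PP(\|E_j\|_\infty\ge u\sigma)\lesssim(u+2/u)e^{-u^2/2}\log n,\qquad u>0.
\end{equation}
Their theory takes $\lambda\ge\lambda_0:=2\sigma\sqrt{\log(p\log n)}$. For such $\lambda$, a union bound shows that
\begin{equation}
\label{Eq:Omega}
\Omega:=\{\|E\|_\infty\le3\lambda/4\}\quad\text{satisfies}\quad\PP(\Omega^{\mathrm c})\lesssim(p\log n)^{-1/9}.
\end{equation}
This event does not depend on $\theta$. With $r=n\tau\vartheta^2/(k\lambda^2)\ge2$, define
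\[
m:=\min\Bigl(k,\frac1{r\tau}\Bigr),\qquad
\ell:=\log\min\Bigl(r,\frac1\tau\Bigr),\qquad
L:=\log\min\Bigl(kr,\frac1\tau\Bigr),\qquad
\kappa:=\frac{\log_+m}{\ell}.
\]
Note that $\ell\ge\log2$ and $L=\log(rm)=\ell(1+\kappa)$. All of our examples have the form
\[
\theta^{(w)}:=\vartheta\biggl(\sqrt w,\ \underbrace{\sqrt{\tfrac{1-w}{k-1}},\ldots,\sqrt{\tfrac{1-w}{k-1}}}_{k-1},\ 0,\ldots,0\biggr)^\top,\qquad 0<w<1.
\]

\section{Worst-case error of the projection direction}
\label{Sec:Direction}

We first describe the mechanism informally. Suppose that $z\ll n$. Then $\gamma_t^2\approx z^2/t$ for $z\le t\ll n$, so every dyadic range of columns carries about the same energy. A coordinate of size $\vartheta/\sqrt k$ exceeds the penalty over a range of logarithmic length about $\ell$, whereas one of size comparable to $\vartheta$ does so over a length of about $L$. A singular vector pools all columns, and therefore gives too much weight to large coordinates unless $L/\ell\approx1$.

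Our first theorem quantifies this effect exactly. Define
\[
\psi_1(\kappa):=\kappa,\qquad\psi_2(\kappa):=\max_{0\le s\le1}\frac{\kappa^2s^3(1-s)}{1+\kappa s}.
\]

\begin{thm}
\label{Thm:Const}
There is a universal constant $C$ such that the following hold for $q\in\{1,2\}$ whenever $\ell\ge C$.
\begin{enumerate}
\item[(a)] On $\Omega$, for every $\theta\in\Theta$,
\[
\sec^2\angle(\hat v_q,v)\le\Bigl(1+\frac C\ell\Bigr)\{1+\psi_q(\kappa)\}.
\]
\item[(b)] There is a deterministic $w$ such that, on $\Omega$, for $\theta=\theta^{(w)}$,
\[
\sec^2\angle(\hat v_q,v)\ge\Bigl(1-\frac{C\log\ell}\ell\Bigr)\{1+\psi_q(\kappa)\}.
\]
\end{enumerate}
\end{thm}

No upper bound on $\kappa$ is needed. Since $\psi_2(\kappa)\le\kappa\max_{s\in[0,1]}s^2(1-s)=4\kappa/27$, the Frobenius relaxation has the smaller limiting worst-case error whenever $\ell\to\infty$ and $\kappa$ stays away from zero.

Theorem~\ref{Thm:Const} does not resolve very small angles, and it requires $\tau$ to be small. The next result covers these cases too. Let
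\[
\rho_1:=\frac1\ell\log\Bigl(1+\frac m\ell\Bigr),\qquad
\rho_2:=\frac{\log^2(1+\sqrt m)}{\ell L}.
\]

\begin{thm}
\label{Thm:Rate}
There is a universal constant $C$ such that the following holds for $q\in\{1,2\}$ whenever $r\ge C$. On $\Omega$, we have $\tan^2\angle(\hat v_q,v)\le C\rho_q$ for every $\theta\in\Theta$. Moreover, there is a deterministic $w$ such that, on $\Omega$, we have $\tan^2\angle(\hat v_q,v)\ge\rho_q/C$ for $\theta=\theta^{(w)}$.
\end{thm}

When $r\ge\max(C,1/\tau)$, both worst-case angles are therefore of order
\[
\frac{\lambda\sqrt k}{\tau\vartheta\sqrt n\,\log(1/\tau)}.
\]
This is the bound in Proposition~1 of WS divided by $\log(1/\tau)$. The rates separate for weaker signals: if $m=\ell\to\infty$, for instance, the angles are of order $\ell^{-1/2}$ for $\hat v_1$ and $\ell^{-1}\log\ell$ for $\hat v_2$.

To compare with Corollary~2 of WS, consider the regime in which $\sigma$ is constant, $\log p=O(\log n)$ and
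\begin{equation}
\label{Eq:Regime}
\vartheta\asymp n^{-a},\quad\tau\asymp n^{-b},\quad k\asymp n^c,\qquad c>0,\quad 2a+b+c<1<2a+2b+c.
\end{equation}
WS prove consistency when the last inequality is reversed. Under~\eqref{Eq:Regime} with $\lambda=\lambda_0$, the ratio $r$ grows polynomially and
\[
\kappa\to\kappa_0:=\frac{\min(c,\,2a+2b+c-1)}{1-2a-b-c}>0.
\]

\begin{cor}
\label{Cor:Cons}
Let $n\to\infty$ and $q\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Suppose that $\lambda\ge\lambda_0$ and $r\ge C$, with $C$ as in Theorem~\ref{Thm:Rate}. Then $\angle(\hat v_q,v)\to0$ in probability, uniformly over $\Theta$, if and only if $r\to\infty$ and $\kappa\to0$.
\item[(b)] In the regime~\eqref{Eq:Regime} with $\lambda=\lambda_0$, we have $\sup_{\theta\in\Theta}\tan^2\angle(\hat v_q,v)\to\psi_q(\kappa_0)$ in probability, where the supremum is taken with $E$ held fixed. The limit is attained along a deterministic sequence of vectors $\theta$.
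\end{enumerate}
\end{cor}

The example in the introduction has $(a,b,c)=(0,1/2,1/4)$, so $\kappa_0=1$ and $\psi_2(1)\approx0.061$.

These are limitations of the two estimators, and not of the statistical problem. On $\Omega$, we have $\|S_{\cdot t}-\gamma_t\theta\|_2\le2\lambda\sqrt k$ for all $t$, while $\gamma_z^2\ge n\tau/2$. The column of $S$ with the largest norm thus makes an angle $O(r^{-1/2})$ with $v$ once $r$ is large. We also stress that the effects above involve logarithms of $1/\tau$, and do not conflict with the numerical comparison of the two relaxations in WS, where $\tau=0.4$.

\section{Estimating the changepoint location}
\label{Sec:Location}

Algorithm~3 of WS estimates the direction from the odd time points and the location from the even ones. For a series of length $2n$ with a change at $2z$, this gives two independent copies $T,T'$ of our CUSUM matrix. The output is $2\hat z_q$, where $\hat v_q$ is computed from $T$ and
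\[
\hat z_q\in\argmax_{1\le t\le n-1}|\hat v_q^\top T'_{\cdot t}|.
\]
Let $\xi$ denote the almost surely unique maximiser of $W(u)-|u|/2$, where $W$ is a two-sided standard Brownian motion.

\begin{thm}
\label{Thm:Loc}
Let $q\in\{1,2\}$, and suppose that $n\to\infty$, $\lambda\ge\lambda_0$ and $r\to\infty$. Then, uniformly over $\Theta$,
\[
|\hat z_q-z|=O_{\PP}\bigl\{(1+\kappa)\sigma^2/\vartheta^2\bigr\}.
\]
If also $\vartheta/\sigma\to0$, then for every $x>0$,
\[
\sup_{\theta\in\Theta}\PP\biggl(|\hat z_q-z|>x\{1+\psi_q(\kappa)\}\frac{\sigma^2}{\vartheta^2}\biggr)\to\PP(|\xi|>x).
\]
\end{thm}

Projection on the true direction gives the same limit with $\psi_q$ replaced by zero. In the regime~\eqref{Eq:Regime}, the location is thus estimated at the oracle rate even though the direction estimator is inconsistent. In particular, the condition $2a+2b+c<1$ in Corollary~4 of WS can be weakened to $2a+b+c<1$. Closer to the threshold the oracle rate is lost: if $k\asymp n^{1/4}$, $\tau\asymp n^{-1/2}$, $p=n$, $\lambda=\lambda_0$ and $r\asymp\log n$, the worst-case error is larger by a factor of order $\log n/\log\log n$.

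\section{Extensions: arbitrary tuning and the unrelaxed problem}
\label{Sec:Ext}

In practice, WS recommend a penalty smaller than $\lambda_0$, for which $\Omega$ is no longer likely. The next theorem covers all penalties at once, and hence every data-driven choice. We write $\hat v_q(\lambda)$ to show the dependence on $\lambda$, and exclude only $\lambda\ge\|T\|_\infty$, for which the zero matrix maximises $F$.

\begin{thm}
\label{Thm:Tuning}
Consider the regime~\eqref{Eq:Regime}, and suppose that $p\ge kn^\delta$ for some fixed $\delta>0$. Let $w:=(1+\kappa_0)^{-1/2}$ and $\theta:=\theta^{(w)}$. Then
\[
\min_{q\in\{1,2\}}\ \inf_{0\le\lambda<\|T\|_\infty}\sin\angle\bigl(\hat v_q(\lambda),v\bigr)\ge(1-w)^2-o_{\PP}(1).
\]
\end{thm}

Nor does it help to solve the combinatorial problem exactly. Let $\hat v_0$ maximise $\|T^\top u\|_2$ over unit vectors $u$ with at most $k$ non-zero entries.

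\begin{prop}
\label{Prop:Exact}
Suppose that $n\to\infty$, $p/k\to\infty$ and $n\tau^2\vartheta^2\log(1/\tau)=O(k\sigma^2)$, as is the case under the conditions of Theorem~\ref{Thm:Tuning}. Then $\angle(\hat v_0,v)\to\pi/2$ in probability for every sequence $\theta\in\Theta$.
\end{prop}

\section{Proofs of main results}
\label{Sec:Proofs}

By reversing the columns of $T$ and changing the signs of rows, we assume that $z=n\tau\le n/2$ and $\theta\ge0$. In the proofs of Theorems~\ref{Thm:Const} and~\ref{Thm:Rate}, we use the following \emph{standing conventions}: $\Omega$ holds, $r$ exceeds a large universal constant, and $(T,\lambda)$ is rescaled so that $\vartheta=1$. Thus $v=\theta$ and $\lambda^2=z/(kr)$. On $\Omega$,
\begin{gather}
(A_{jt}-2\lambda)_+\le S_{jt}\le(A_{jt}-\lambda/4)_+,\label{Eq:S}\\
\langle A,M\rangle-2\lambda\|M\|_1\le F(M)\le\langle A,M\rangle-\lambda\|M\|_1/4.\label{Eq:F}
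\end{gather}
Put $\bar s:=\min(n,16zkr)$. Since $\gamma_t\le z/\sqrt t$ by Lemma~\ref{Lem:Gamma}, we have
\begin{equation}
\label{Eq:Col}
\|S_{\cdot t}\|_2\le\gamma_t\one\{t\le\bar s\},\qquad
\lambda\sqrt k\sum_{t\le\bar s}\gamma_t\le2z\lambda\sqrt{k\bar s}\le8z^2\sqrt m.
\end{equation}

Let $\omega:=\max_{\|M\|_*\le1}F(M)$ and let $\hat M$ be the maximiser that defines $\hat v_1$. Write $d:=\|\hat M\|_{\op}$, $P:=(\hat M\hat M^\top)^{1/2}$ and $Q:=(\hat M^\top\hat M)^{1/2}$. By Lemma~\ref{Lem:KKT}, the vectors $\hat v_1,\hat v_2$ and the rows of $\hat M$ vanish off the support of $\theta$, so we restrict coordinate indices to this support. Give it the probability measure $\mu$ with weights $\mu_j:=\theta_j^2$. For the estimator under study, put $f_j:=(\hat v_q)_j/\theta_j$ and $I:=\int f\,d\mu$. Then
\[
\int f^2\,d\mu=1,\qquad|I|=\cos\angle(\hat v_q,v).
\]
Finally, define
\begin{equation}
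\label{Eq:H}
H_{ij}:=\frac{\langle S_i,S_j\rangle}{z^2\theta_i\theta_j},\qquad
L_j:=\log_+\min\Bigl(\frac1\tau,\frac{z\theta_j^2}{\lambda^2}\Bigr).
\end{equation}
For $q=2$, Lemma~\ref{Lem:Value} allows us to take $f\ge0$.

\begin{proof}[Proof of Theorem~\ref{Thm:Const}]
\emph{Part (a), $q=1$.} Lemmas~\ref{Lem:KKT}, \ref{Lem:Gram} and~\ref{Lem:Value} give
\[
f_j^2\le\frac{z^2H_{jj}}{\omega^2}\le\frac{L+C}{\ell-C}\le(1+C/\ell)(1+\kappa).
\]
Since $1=\int f^2d\mu\le\max_j|f_j|\int|f|\,d\mu$, it suffices to prove that
\begin{equation}
\label{Eq:Sign}
|I|\ge(1-C/\ell)\int|f|\,d\mu.
\end{equation}
The integral operator on $L^2(\mu)$ with kernel $P_{ij}/(\theta_i\theta_j)$ is unitarily equivalent to $P$. It has norm $d$, and $f$ is an eigenfunction with eigenvalue $d$. By Lemma~\ref{Lem:Structure}, this operator equals $K+R$, where $K$ has a kernel $\min(h_i,h_j)$ with $h\ge0$, and the symmetric kernel $R$ satisfies $\max_i\sum_j|R_{ij}|\mu_j\le\epsilon d$ with $\epsilon:=C/\ell$. Hence $R$ has norm at most $\epsilon d$ on both $L^1(\mu)$ and $L^2(\mu)$. The number $\Lambda:=(1+2\epsilon)d$ therefore exceeds the norm of $K$ on $L^2(\mu)$, and
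\[
\int|\Lambda f-Kf|\,d\mu\le3\epsilon d\int|f|\,d\mu.
\]
Lemma~\ref{Lem:String} now gives $\int|f|\,d\mu\le|I|+6\epsilon\int|f|\,d\mu$, which is~\eqref{Eq:Sign}.

\emph{Part (a), $q=2$.} Now let $\Lambda:=\|S\|_{\op}^2/z^2$, so that $\Lambda\ge\omega^2/z^2\gtrsim\ell$ and
\begin{equation}
\label{Eq:Eigen}
\Lambda f_i=I\sum_jH_{ij}\nu_j,\qquad\text{where }\nu_j:=\mu_jf_j/I.
\end{equation}
The weights $\nu_j$ are non-negative and sum to one. With $C_1$ from Lemma~\ref{Lem:Gram}, put
\[
\ell':=\ell+C_1,\qquad x_j:=\frac{\max(L_j,\ell)+C_1}{\ell'}\in[1,1+\kappa],\qquad\varepsilon_j:=(\ell-L_j)_+.
\]
We have $\varepsilon_j\le\log_+\{1/(k\theta_j^2)\}\le1/(k\theta_j^2)$, so $\sum_j\mu_j\varepsilon_j\le1$. Let $\Phi(x):=\sum_j\min(x,x_j)\nu_j$ and $\phi_i:=\Lambda f_i/(\ell'I)$. By Lemma~\ref{Lem:Gram},
\[
0\le\ell'\min(x_i,x_j)-H_{ij}\le2C_1+\varepsilon_i+\varepsilon_j,
\]
and so, by~\eqref{Eq:Eigen},
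\[
0\le\Phi(x_i)-\phi_i\le\frac1{\ell'}\Bigl(2C_1+\varepsilon_i+\sum_j\varepsilon_j\nu_j\Bigr).
\]
If $\varepsilon_j>0$, then $x_j=1$ and $\phi_j\le\Phi(1)=1$, so $\nu_j\le\mu_j\ell'/\Lambda\lesssim\mu_j$. Thus $\sum_j\varepsilon_j\nu_j\lesssim1$. Since $\Phi(x_i)\ge1$, it follows that
\[
\sum_i\frac{\nu_i}{\Phi(x_i)}=\frac{\ell'}\Lambda\sum_i\frac{\mu_i\phi_i}{\Phi(x_i)}\ge\frac{\ell'}\Lambda\Bigl(1-\frac C\ell\Bigr).
\]
Consequently,
\[
\frac1{I^2}=\frac{\ell'}\Lambda\sum_i\nu_i\phi_i
\le\Bigl(1-\frac C\ell\Bigr)^{-1}\Bigl(\sum_i\nu_i\Phi(x_i)\Bigr)\Bigl(\sum_i\frac{\nu_i}{\Phi(x_i)}\Bigr).
\]
By Lemma~\ref{Lem:Kant}, the product of the two sums is at most $1+\psi_2(\kappa)$.

\emph{Part (b), $q=1$.} If $m\ge C_3\ell$, the claim follows from Proposition~\ref{Prop:Collapse}(a). Otherwise $\kappa\lesssim\ell^{-1}\log\ell$, and the asserted lower bound is at most one.

\emph{Part (b), $q=2$.} We may assume that $\kappa>0$. Let $s$ attain the maximum defining $\psi_2(\kappa)$. Then $3/s-1/(1-s)=\kappa/(1+\kappa s)\in[0,1/s]$, so $s\in[2/3,3/4]$. Define
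\[
\chi(x):=\log\frac x{(1-x)(1+\kappa x)},
\]
choose $w$ so that $\log\{w/(1-w)\}=\chi(s)$, and let $\theta=\theta^{(w)}$. Then $2/(3+\kappa)\le w\le3/4$. It follows that $|L_1-L|\le\log(1/w)\le1+\kappa=L/\ell$, and that $L_j=\ell+O(1)$ for $j\ge2$. By Lemma~\ref{Lem:Gram}, $H_{11}=\{1+O(1/\ell)\}L$, and every other entry of $H$ is $\{1+O(1/\ell)\}\ell$. Hence~\eqref{Eq:Eigen} gives
\begin{equation}
\label{Eq:TwoLevel}
\frac{\Lambda f_i}{\ell I}=\{1+O(1/\ell)\}\bigl(1+\kappa\nu_1\one\{i=1\}\bigr).
\end{equation}
Substituting this in $\nu_1/(1-\nu_1)=wf_1/\sum_{j\ge2}\mu_jf_j$ yields $\chi(\nu_1)=\chi(s)+O(1/\ell)$. Since $\chi'\ge1$ on $(0,1)$, we obtain $\nu_1=s+O(1/\ell)$. Using~\eqref{Eq:TwoLevel} again,
\[
\frac1{I^2}=\Bigl(\sum_i\nu_if_i\Bigr)\Bigl(\sum_i\frac{\nu_i}{f_i}\Bigr)
=\{1+O(1/\ell)\}(1+\kappa s^2)\Bigl(1-\frac{\kappa s^2}{1+\kappa s}\Bigr).
\]
The result follows from the identity
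\begin{equation}
\label{Eq:Identity}
(1+\kappa s^2)\Bigl(1-\frac{\kappa s^2}{1+\kappa s}\Bigr)=1+\frac{\kappa^2s^3(1-s)}{1+\kappa s},
\end{equation}
which holds for all $s\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Rate}]
\emph{Upper bounds.} We first bound the sines. Let $\hat u$ be the right singular vector of $\hat M$ paired with $\hat v_1$, and let $B$ be as in Lemma~\ref{Lem:KKT}. Then $\omega\hat v_1=B\hat u$ and $\|B-A\|_\infty\le2\lambda$. The vector $\omega\hat v_1-\langle\gamma,\hat u\rangle\theta$ thus has at most $k$ non-zero entries, each bounded by $2\lambda\|\hat u\|_1$. By Lemmas~\ref{Lem:KKT} and~\ref{Lem:Value} and by~\eqref{Eq:Col},
\[
\sin\angle(\hat v_1,v)\le\frac{2\lambda\sqrt k}{\omega^2}\sum_{t\le\bar s}\gamma_t\lesssim\frac{\sqrt m}\ell.
\]
Using this for $m\le\ell$ and Lemma~\ref{Lem:Dilate} for $m>\ell$, we obtain $\sin^2\angle(\hat v_1,v)\lesssim\rho_1$.

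For $q=2$, let $u:=S^\top\hat v_2$ and $D:=A-S$. Then $0\le u_t\le\gamma_t\one\{t\le\bar s\}$ and $0\le D_{jt}\le\min(\theta_j\gamma_t,2\lambda)$. By Lemma~\ref{Lem:Gamma}(c) and~\eqref{Eq:Col},
\[
0\le(Du)_j\le4z^2\theta_j\log\Bigl(1+\frac{8\sqrt m}{\sqrt k\,\theta_j}\Bigr)\le4z^2\max(\theta_j,k^{-1/2})\log(1+8\sqrt m),
\]
where the last step uses the fact that $x\mapsto x\log(1+y/x)$ is increasing for $y>0$. Since $\|S\|_{\op}^2\hat v_2=\langle\gamma,u\rangle\theta-Du$, we deduce that
\[
\sin\angle(\hat v_2,v)\lesssim\ell^{-1}\log(1+\sqrt m).
\]

Next, for both values of $q$,
\begin{equation}
\label{Eq:Sec}
\sec^2\angle(\hat v_q,v)\lesssim1+\kappa.
\end{equation}
Indeed, this follows from Theorem~\ref{Thm:Const} if $\ell$ is at least the constant $C_0$ of that theorem. Otherwise $m\le e^{C_0}/r$ for large $r$, and both sines are at most $1/2$. If $\kappa\le1$, we now multiply the squared sine bounds by~\eqref{Eq:Sec}. If $\kappa>1$, then $m>e^\ell\ge\max(2,\ell^2)$, so $\rho_1\asymp\rho_2\asymp\kappa$, and~\eqref{Eq:Sec} alone suffices.

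\emph{Lower bounds.} For $q=1$, apply Proposition~\ref{Prop:Collapse}. For $q=2$ and $\kappa\ge48$, we have $\ell=\log r$, which is large, and $\psi_2(\kappa)\ge\kappa/24$ on taking $s=1/2$. Theorem~\ref{Thm:Const}(b) then gives $\tan^2\angle(\hat v_2,v)\gtrsim\kappa\asymp\rho_2$.

It remains to treat $q=2$ and $\kappa<48$. Take $w=399/400$, so that $\theta_2\le\theta_1/16$, and put $y:=\lambda/(4\theta_2)$. Then $y\ge4\lambda/\theta_1$ and $y\asymp\sqrt{z/r}$, so $y\le\sqrt z$. For $j\ge2$, \eqref{Eq:S} gives
\[
\frac{S_{1t}}{\theta_1}-\frac{S_{jt}}{\theta_j}\ge\min(\gamma_t,y)-\min(\gamma_t,2\lambda/\theta_1)\ge\frac12\min(\gamma_t,y)\one\{\theta_1\gamma_t\ge4\lambda\}.
\]
Multiplying the left-hand side by $u_t\ge0$ and summing over $t$ produces $\|S\|_{\op}^2(f_1-f_j)$. Hence $f_1=\max_jf_j\ge1$, and $u_t\ge\theta_1S_{1t}\ge w\gamma_t/2$ whenever $\theta_1\gamma_t\ge4\lambda$. By~\eqref{Eq:Star} below and Lemma~\ref{Lem:Gamma}(c),
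\[
\|S\|_{\op}^2(f_1-f_j)\gtrsim\sum_{z/2\le t\le s_*}\gamma_t\min(\gamma_t,y)\gtrsim z^2\log(1+\sqrt m).
\]
Also $\|S\|_{\op}^2\le\|S\|_2^2\lesssim z^2L$ by Lemma~\ref{Lem:Gram}. Therefore
\[
\sin^2\angle(\hat v_2,v)=\sum_{i<j}\mu_i\mu_j(f_i-f_j)^2\gtrsim\frac{\log^2(1+\sqrt m)}{L^2}\gtrsim\rho_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Cons}]
By~\eqref{Eq:Omega}, we may work on $\Omega$. Part~(b) follows from Theorem~\ref{Thm:Const}. For~(a), we argue along subsequences. If $r$ is bounded, then so is $\ell$, and $m\ge2/r$, so $\rho_q$ is bounded away from zero. If $r\to\infty$ and $\ell\to\infty$, Theorem~\ref{Thm:Const} shows that consistency is equivalent to $\kappa\to0$. If $r\to\infty$ and $\ell$ is bounded, then $m\to0$, so $\rho_q\to0$ and eventually $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Loc}]
Conditionally on $T$, the vector $\hat v_q^\top T'/\sigma$ is the CUSUM transform of a univariate series with unit variance and a jump of magnitude $\Delta:=(\vartheta/\sigma)\cos\angle(\hat v_q,v)$. On $\Omega$, \eqref{Eq:Sec} and the bound $1+\kappa\lesssim k$ give
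\[
z\Delta^2\gtrsim\frac{z\vartheta^2}{k\sigma^2}=\frac{r\lambda^2}{\sigma^2}\ge4r\log\log n.
\]
Lemma~\ref{Lem:Uni} holds along every sequence of admissible jumps, and hence uniformly over these values of $\Delta$. With~\eqref{Eq:Sec}, its first assertion proves the first claim. For the second claim, it gives
\[
\sup_{x>0}\bigl|\PP(\Delta^2|\hat z_q-z|>x\mid T)-\PP(|\xi|>x)\bigr|\to0
\]
uniformly on $\Omega$ and over $\Theta$, because $\xi$ has a continuous distribution. It remains to note that, on $\Omega$, we have $\sec^2\angle(\hat v_q,v)\le\{1+o(1)\}\{1+\psi_q(\kappa)\}$ uniformly, with asymptotic equality for a deterministic sequence $\theta$. Along subsequences with $\ell\to\infty$ this is Theorem~\ref{Thm:Const}. Along those with $\ell$ bounded, both sides tend to one, as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Tuning}]
Take $\sigma=1$. In this proof, $r,m,\ell,L$ and $\Omega$ are evaluated at $\lambda_0$, and we work on $\Omega$. Thus $\ell=\log r\asymp\log n$ and $\ell/L\to w^2$. We show that, uniformly in $\lambda$ and $q$,
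\begin{equation}
\label{Eq:Mass}
U:=\sum_{j=2}^k\hat v_q(\lambda)_j^2\le w(1-w)+o_{\PP}(1).
\end{equation}
This suffices: the non-zero eigenvalues of $vv^\top-\hat v_q\hat v_q^\top$ are $\pm\sin\angle(\hat v_q,v)$, so summing its diagonal entries $2,\ldots,k$ gives $1-w-U\le\sin\angle(\hat v_q,v)$. By Lemma~\ref{Lem:KKT}, for every $\lambda$,
\begin{equation}
\label{Eq:U}
U\le\frac{\sum_{j=2}^k\|S_j\|_2^2}{\omega^2}\qquad\text{and}\qquad\omega\ge\|S_1\|_2.
\end{equation}
Put $\eta:=\delta/3$ and $\lambda_1:=\sqrt{2\log(mn^\eta)}$.

\emph{Case 1: $\lambda\ge\lambda_0$.} Let $x:=2\log(\lambda/\lambda_0)$. If $x>\ell+\log32$, then $\theta_2\gamma_t\le\sqrt{2r}\lambda_0\le\lambda/4$ for all $t$, so $U=0$. Otherwise, Lemma~\ref{Lem:Gram} gives
\[
U\le\frac{1-w}w\cdot\frac{(\ell-x)_++O(1)}{L-x-O(1)}\le\frac{1-w}w\cdot\frac\ell L+o(1),
\]
since $L-x\ge L-\ell-\log32\to\infty$. This proves~\eqref{Eq:Mass} in this range.

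\emph{Case 2: $\lambda_1+1\le\lambda<\lambda_0$.} We first check that
\begin{equation}
\label{Eq:Resid}
\sum_{j\le k}\|\soft(E_j,\lambda_1)\|_2^2=o_{\PP}(z^2\vartheta^2).
\end{equation}
If $m=k$, the sum vanishes with probability tending to one, by~\eqref{Eq:Tail}. If $m=1/(r\tau)$, the Gaussian bound $\mathbb E\soft(E_{jt},u)^2\le e^{-u^2/2}$ shows that its mean is at most $n^{1-\eta}kr\tau=n^{-\eta}z^2\vartheta^2/\lambda_0^2$. Now, entrywise,
\[
|S_j|\le\soft(A_j,1)+|\soft(E_j,\lambda_1)|,\qquad|S_1|\ge\soft(A_1,2\lambda_0).
\]
Apply Lemma~\ref{Lem:Gram} with zero noise and thresholds $1$ and $2\lambda_0$. Since $\log\lambda_0=o(\ell)$, this and~\eqref{Eq:Resid} give
\[
\sum_{j=2}^k\|S_j\|_2^2\le\{1+o_{\PP}(1)\}z^2\vartheta^2(1-w)\ell,\qquad
\|S_1\|_2^2\ge\{1-o(1)\}z^2\vartheta^2wL,
\]
uniformly in $\lambda$. Again~\eqref{Eq:Mass} follows.

\emph{Case 3: $\lambda<\lambda_1+1$.} Let $\lambda^{(h)}:=\sqrt{2h\eta\log n}$. This range is covered by a bounded number of intervals $[\lambda^{(h)},\lambda^{(h+1)}]$, with integers $h\ge0$ satisfying
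\begin{equation}
\label{Eq:h}
n^{-h\eta}\ge e^{-(\lambda_1+1)^2/2}=n^{-\eta-o(1)}/m.
\end{equation}
Fix one such interval. Let $J$ be the set of integers in $[n/2,n/2+n/\log n]$. Put $\bar E_j:=|J|^{-1}\sum_{t\in J}E_{jt}$ for $j>k$, and $\bar E_j:=0$ for $j\le k$. By~\eqref{Eq:Cov}, the former are independent centred Gaussian variables with variance $1-o(1)$. The number with $|\bar E_j|>\lambda^{(h+1)}+1$ is binomial with mean $pn^{-(h+1)\eta+o(1)}$. This mean is at least $n^{\eta-o(1)}$, by~\eqref{Eq:h} and $m\le k$. Evaluating $F$ at the normalised rank-one matrix proportional to $\soft(\bar E,\lambda)\one_J^\top$, we find that, with probability tending to one, throughout the interval,
\[
\omega^2\ge|J|\,\|\soft(\bar E,\lambda)\|_2^2\ge kn^{1+(2-h)\eta-o(1)}.
\]
On the other hand, $\|A\|_2^2\lesssim z^2\vartheta^2\log n\le kn^{1+o(1)}/m$. By Markov's inequality and~\eqref{Eq:h}, with probability tending to one, throughout the interval,
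\[
\sum_{j\le k}\|S_j\|_2^2\le2\|A\|_2^2+2\sum_{j\le k}\|\soft(E_j,\lambda^{(h)})\|_2^2\le kn^{1+(1-h)\eta+o(1)}.
\]
Hence $U\le n^{-\eta+o(1)}$ by~\eqref{Eq:U}, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Exact}]
Take $\sigma=1$, and let $J$ be the set of integers in $[n/4,n/2]$. The averages over $J$ of the rows of $T$ outside the support of $\theta$ are independent centred Gaussian variables, with common variance at least $3^{-1/2}$ by~\eqref{Eq:Cov}. Since $p/k\to\infty$, the $k$th largest of their absolute values, $Y$ say, diverges in probability. Testing against the corresponding $k$ rows gives $\|T^\top\hat v_0\|_2^2\ge k|J|Y^2$. As $\hat v_0$ is a leading left singular vector of the rows of $T$ in its own support, $|(\hat v_0)_j|\le\|T_j\|_2/\|T^\top\hat v_0\|_2$. Finally, Lemma~\ref{Lem:Gamma}(b) gives $\|A\|_2^2\lesssim z^2\vartheta^2\log(1/\tau)=O(nk)$, so
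\[
\cos^2\angle(\hat v_0,v)\le\frac{\sum_{j:\theta_j\ne0}\|T_j\|_2^2}{k|J|Y^2}=\frac{O_{\PP}(1)}{Y^2}=o_{\PP}(1).\qedhere
\]
\end{proof}

\section{Auxiliary results}
\label{Sec:Aux}

We keep the notation of Section~\ref{Sec:Proofs}, with $z\le n/2$ and $\theta\ge0$.

\subsection{The CUSUM signal and the optimality conditions}

Put $G(s):=z^{-2}\sum_{t\le s}\gamma_t^2$ for $s>0$, where $t$ always ranges over $\{1,\ldots,n-1\}$.

\begin{lemma}
\label{Lem:Gamma}
The vector $\gamma$ has the following properties.
\begin{enumerate}
\item[(a)] $\gamma_t\le\min(\sqrt z,z/\sqrt t)$ for all $t$, and $\gamma_t\ge z/(4\sqrt t)$ for $z/2\le t\le n/2$.
\item[(b)] $G(s)=\log_+\{\min(s,n)/z\}+O(1)$, and $G(z)\ge1/8$.
\item[(c)] For $y>0$, we have $\sum_{t\le s}\gamma_t\min(\gamma_t,y)\le4z^2\log(1+y\sqrt s/z)$. If $y\le\sqrt z$ and $z\le s\le n/2$, the sum over $z/2\le t\le s$ is $\gtrsim z^2\log(1+y\sqrt s/z)$.
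\item[(d)] For an integer $N\ge2$, let $\gamma'_t:=N^{-1/2}\gamma_{\lceil t/N\rceil}$. Then $\sum_t\gamma_t(\gamma_t-\gamma_t')_+\lesssim z^2\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from $t/4\le\gamma_t^2\le t$ for $t\le z$ and $\gamma_t^2=z^2(1/t-1/n)$ for $t\ge z$.

For (c), the decreasing function $zt^{-1/2}\min(zt^{-1/2},y)$ lies between one and two times the derivative of $2z^2\log(z+y\sqrt t)$. Integrating over $(0,s]$ gives the upper bound. By~(a), the restricted sum is at least a constant times the integral over $[z/4,s]$, and $(z+y\sqrt s)/(z+y\sqrt z/2)\ge1+y\sqrt s/(3z)$.

For (d), the terms with $t\le Nz$ contribute at most $z^2G(Nz)\lesssim z^2\log N$. For $t>Nz$, we have $(\gamma_t')^2\ge z^2\{1/(t+N)-1/n\}$, so
\[
\gamma_t(\gamma_t-\gamma'_t)_+\le\{\gamma_t^2-(\gamma_t')^2\}_+\le z^2N/t^2.
\]
These terms sum to at most $z^2$.
\end{proof}

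The next lemma assumes nothing about the noise.

\begin{lemma}
\label{Lem:KKT}
Let $T$ be any matrix and $0\le\lambda<\|T\|_\infty$. Then $0<\max_j\|S_j\|_2\le\omega\le\|S\|_{\op}$ and $\|\hat M\|_*=1$. There is a matrix $B$ with $\|B-T\|_\infty\le\lambda$ such that
\begin{equation}
\label{Eq:KKT}
B_{jt}\hat M_{jt}=T_{jt}\hat M_{jt}-\lambda|\hat M_{jt}|,\qquad B\hat M^\top=\omega P,\qquad B^\top\hat M=\omega Q,
\end{equation}
and $B\hat u=\omega\hat v_1$ for every leading singular pair $(\hat v_1,\hat u)$ of $\hat M$. Moreover, for $q\in\{1,2\}$,
\[
P_{jj}\le\frac{d\|S_j\|_2^2}{\omega^2},\qquad Q_{tt}\le\frac{d\|S_{\cdot t}\|_2^2}{\omega^2},\qquad
|(\hat v_q)_j|\le\frac{\|S_j\|_2}\omega,\qquad|\hat u_t|\le\frac{\|S_{\cdot t}\|_2}\omega.
\]
\end{lemma}

\begin{proof}
We have $F(\mathbf e_jS_j^\top)=\|S_j\|_2^2$, which gives the lower bound on $\omega$. Since $F(M)$ is the minimum of $\langle B,M\rangle$ over $\|B-T\|_\infty\le\lambda$, the minimax theorem shows that $\omega$ is the minimum of $\|B\|_{\op}$ over the same set, which contains $S$. For a minimiser $B$,
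\[
\omega=F(\hat M)\le\langle B,\hat M\rangle\le\omega\|\hat M\|_*\le\omega.
\]
Equality in the first inequality gives the entrywise identity in~\eqref{Eq:KKT}. Equality in the second means that every singular pair of $\hat M$ with positive singular value is a singular pair of $B$ with singular value $\omega$. This gives the other identities.

Since $T_{jt}x-\lambda|x|\le S_{jt}x$ for all real $x$, and $\|\hat M_j\|_2^2=(P^2)_{jj}\le dP_{jj}$,
\[
\omega P_{jj}\le\langle S_j,\hat M_j\rangle\le\|S_j\|_2\sqrt{dP_{jj}}.
\]
This bounds $P_{jj}$, and hence $(\hat v_1)_j$, because $d(\hat v_1)_j^2\le P_{jj}$. Columns are treated in the same way. Finally, the singular vector equation for $S$ gives $\|S\|_{\op}|(\hat v_2)_j|\le\|S_j\|_2$.
\end{proof}

\begin{lemma}
\label{Lem:Gram}
There is a universal constant $C_1$ such that, for any $\lambda>0$, any $\theta\ge0$ and any $E$ with $\|E\|_\infty\le3\lambda/4$, the quantities in~\eqref{Eq:H} satisfy $|H_{ij}-\min(L_i,L_j)|\le C_1$ for $i,j$ in the support of $\theta$.
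\end{lemma}

\begin{proof}
Suppose that $\theta_i\ge\theta_j$, and put $s:=16z^2\theta_j^2/\lambda^2$. By~\eqref{Eq:S}, $S_{jt}=0$ for $t>s$, and
\[
0\le A_{it}A_{jt}-S_{it}S_{jt}\le2\lambda(A_{it}+A_{jt})\le4\lambda\theta_i\gamma_t.
\]
Summing over $t\le s$ and using $\sum_{t\le s}\gamma_t\le2z\sqrt s$ gives $0\le G(s)-H_{ij}\le32$. By Lemma~\ref{Lem:Gamma}(b), $G(s)=L_j+O(1)$.
\end{proof}

\begin{lemma}
\label{Lem:Value}
Under the standing conventions, $\omega^2\ge z^2\max(\ell-C,\ell/C)$, and $\hat v_2$ is entrywise non-negative up to a global sign.
\end{lemma}

\begin{proof}
For $z\le s\le zr$, let $u$ be the unit vector proportional to $(\gamma_t\one\{t\le s\})_t$. By~\eqref{Eq:F},
\[
\omega\ge F(vu^\top)\ge z\sqrt{G(s)}-\frac{4\lambda\sqrt{ks}}{\sqrt{G(s)}}=z\,\frac{G(s)-4\sqrt{s/(zr)}}{\sqrt{G(s)}}.
\]
Taking $s=ze^\ell$ gives $\omega^2\ge z^2(\ell-C)$, and taking $s=z$ gives $\omega\gtrsim z$. Together these prove the first claim.

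All rows with $\theta_j\gamma_z>2\lambda$ have $S_{jz}>0$, so they belong to one irreducible block of the non-negative matrix $SS^\top$. The other rows have $\theta_j^2\le8/(kr)$, so by Lemma~\ref{Lem:Gram} their squared norms sum to $O(z^2/r)<\omega^2\le\|S\|_{\op}^2$. The top eigenvalue is therefore attained only on that block, and the Perron--Frobenius theorem applies.
\end{proof}

\subsection{Auxiliary results for the upper bounds}

The function $t^{-1/2}$ is unchanged when time is compressed by a factor $N$ and values are rescaled by $N^{-1/2}$. The corresponding operation on a feasible matrix almost preserves its signal, while reducing its penalty. This is the idea behind the following lemma.

\begin{lemma}
\label{Lem:Dilate}
Under the standing conventions,
\[
\lambda\|\hat M\|_1\lesssim\frac{d\,\omega}\ell\qquad\text{and}\qquad\sin^2\angle(\hat v_1,v)\lesssim\frac1\ell\log\Bigl(2+\frac m\ell\Bigr).
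\]
\end{lemma}

\begin{proof}
Put $\alpha:=\hat M^\top v$. By~\eqref{Eq:KKT} and $\|E\|_\infty\le\lambda$, we have $0\le\omega Q_{tt}\le\gamma_t\alpha_t$. Also $\alpha_t\le\|\hat M_{\cdot t}\|_2\le\sqrt{dQ_{tt}}$. With Lemma~\ref{Lem:KKT} and~\eqref{Eq:Col}, this gives $0\le\alpha_t\le d\gamma_t/\omega$.

For an integer $N\ge256$, define the $(n-1)\times(n-1)$ matrix $Z$ by $Z_{ts}:=N^{-1/2}\one\{s=\lceil t/N\rceil\}$. Then $\|Z\|_{\op}\le1$, $Z\gamma=\gamma'$ and $\|MZ\|_1\le N^{-1/2}\|M\|_1$. For any $M$ with $M^\top v=\alpha$, \eqref{Eq:F} gives
\[
\omega\|M\|_*\ge F(MZ)\ge\langle\alpha,\gamma'\rangle-2\lambda N^{-1/2}\|M\|_1,\qquad
\omega\le\langle\alpha,\gamma\rangle-\lambda\|\hat M\|_1/4.
\]
Subtracting, and using Lemma~\ref{Lem:Gamma}(d) and $z^2\lesssim\omega^2/\ell$, we obtain
\begin{equation}
\label{Eq:Dilate}
\omega(1-\|M\|_*)+\frac\lambda4\|\hat M\|_1\le\frac{Cd\,\omega\log N}\ell+\frac{2\lambda}{\sqrt N}\|M\|_1.
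\end{equation}
The first claim follows on taking $M=\hat M$ and $N=256$.

Now take $M=v\alpha^\top$, and put $\Delta^2:=1-v^\top Pv$. Then $\|M\|_*^2=v^\top P^2v\le1-\Delta^2$. Expanding $\hat M$ in its singular vectors and applying the Cauchy--Schwarz inequality, with $\mathrm{tr}\,P=1$, gives
\[
\|(I_p-vv^\top)\hat M_{\cdot t}\|_2\le\Delta\sqrt{Q_{tt}}\le\Delta\gamma_t\one\{t\le\bar s\}/\omega.
\]
These columns have at most $k$ non-zero entries, so $\lambda\|M\|_1\le\lambda\|\hat M\|_1+8z^2\sqrt m\,\Delta/\omega$ by~\eqref{Eq:Col}. Substitution in~\eqref{Eq:Dilate} yields
\[
\Delta^2\lesssim\ell^{-1}\bigl(\log N+\Delta\sqrt{m/N}\bigr).
\]
With $N=256+\lceil m/\ell\rceil$, this implies $\Delta^2\lesssim\ell^{-1}\log(2+m/\ell)$. Finally, $\Delta^2\ge d\sin^2\angle(\hat v_1,v)$ and $d\ge1-\Delta^2$, so $\sin^2\angle(\hat v_1,v)\le2\Delta^2$.
\end{proof}

We do not know that $\hat M$ has rank one or non-negative entries. The next two lemmas replace the Perron--Frobenius argument.

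\begin{lemma}
\label{Lem:Structure}
Under the standing conventions, there are $h_j,\varepsilon_j\ge0$ such that
\[
\Bigl|\frac{P_{ij}}{\theta_i\theta_j}-\min(h_i,h_j)\Bigr|\le32\min(\varepsilon_i,\varepsilon_j)\qquad\text{and}\qquad\sum_j\mu_j\varepsilon_j\lesssim\frac d\ell.
\]
\end{lemma}

\begin{proof}
Put
\[
\pi_{ij}:=\frac{P_{ij}}{\theta_i\theta_j},\qquad h_j:=\frac{\langle\gamma,\hat M_j\rangle}{\omega\theta_j},\qquad\varepsilon_j:=\frac{\lambda\|\hat M_j\|_1}{\omega\theta_j^2}.
\]
The bound on $\sum_j\mu_j\varepsilon_j$ is the first claim of Lemma~\ref{Lem:Dilate}. From~\eqref{Eq:KKT} and $\|B-A\|_\infty\le2\lambda$,
\[
|\pi_{ij}-h_j|\le2\varepsilon_j\theta_j/\theta_i,\qquad0\le\pi_{jj}\le h_j-\varepsilon_j/4.
\]
Suppose that $x:=\theta_i/\theta_j\ge1$. Since $\pi$ is symmetric and positive semidefinite, $2\pi_{ij}\le\pi_{ii}+\pi_{jj}$, and therefore
\begin{equation}
\label{Eq:PSD}
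\frac{\varepsilon_i+\varepsilon_j}4\le(h_i-\pi_{ij})+(h_j-\pi_{ij})\le2\varepsilon_ix+\frac{2\varepsilon_j}x.
\end{equation}
The two bracketed numbers have a non-negative sum, and one of them has absolute value at most $\epsilon:=\min(2\varepsilon_ix,2\varepsilon_j/x)$. The smaller of them thus lies in $[-\epsilon,\epsilon]$; that is, $|\pi_{ij}-\min(h_i,h_j)|\le\epsilon$. Clearly $\epsilon\le2\varepsilon_j$. If $x\le16$, then $\epsilon\le32\varepsilon_i$. If $x>16$, then~\eqref{Eq:PSD} gives $\varepsilon_j\le16\varepsilon_ix$, and again $\epsilon\le32\varepsilon_i$.
\end{proof}

The kernel $\min(x,y)$ is the Green function of a string fixed at one end. The proof below uses the classical Volterra form of the string equation.

\begin{lemma}
\label{Lem:String}
Let $\mu$ be a measure with positive weights on a finite set, let $h\ge0$, and let $(Kf)_i:=\sum_j\min(h_i,h_j)f_j\mu_j$. If $\Lambda$ exceeds the norm of $K$ on $L^2(\mu)$, then for every $f$,
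\[
\int|f|\,d\mu\le\Bigl|\int f\,d\mu\Bigr|+\frac2\Lambda\int|\Lambda f-Kf|\,d\mu.
\]
\end{lemma}

\begin{proof}
Let $(Vf)_i:=\sum_j(h_i-h_j)_+f_j\mu_j$, so that $Kf=h\int f\,d\mu-Vf$. The operator $V$ is nilpotent, so $\Lambda+V$ is invertible. We claim that, for every $y\ge0$, the function $g^y:=(\Lambda+V)^{-1}(h-y)_+$ is non-negative with integral at most one.

To see this, define $K^y$ like $K$, with $(h-y)_+$ in place of $h$. Its kernel lies between zero and that of $K$, so its norm is less than $\Lambda$. By the Neumann series, $g:=(\Lambda-K^y)^{-1}(h-y)_+$ is non-negative and supported on $\{h>y\}$. For such a function, $K^yg=(h-y)_+\int g\,d\mu-Vg$. Hence $(\Lambda+V)g=(1+\int g\,d\mu)(h-y)_+$, so $g^y=g/(1+\int g\,d\mu)$, proving the claim.

Now put $\varrho:=\Lambda f-Kf$. Then $(\Lambda+V)f=h\int f\,d\mu+\varrho$ and $V\varrho=\sum_j\mu_j\varrho_j(h-h_j)_+$. It follows that
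\[
f=g^0\int f\,d\mu+\frac1\Lambda\Bigl(\varrho-\sum_j\mu_j\varrho_jg^{h_j}\Bigr),
\]
and the triangle inequality in $L^1(\mu)$ gives the result.
\end{proof}

The following inequality of Kantorovich type is the source of $\psi_2$.

\begin{lemma}
\label{Lem:Kant}
Let $\nu$ be a probability measure on $[1,1+\kappa]$, and let $\Phi(x):=\int\min(x,y)\,\nu(dy)$. Then $\int\Phi\,d\nu\int(1/\Phi)\,d\nu\le1+\psi_2(\kappa)$.
\end{lemma}

\begin{proof}
We have $\Phi(1)=1$, and $\Phi'(x)=\nu((x,\infty))$ almost everywhere. Write $\int_1^{1+\kappa}(\Phi')^2dx=\kappa s^2$ with $s\in[0,1]$. If this integral vanishes, the claim is trivial. Otherwise, integration by parts gives
\[
\int\Phi\,d\nu=1+\kappa s^2,\qquad\int\frac{d\nu}\Phi=1-\int_1^{1+\kappa}\frac{(\Phi')^2}{\Phi^2}\,dx.
\]
By the Cauchy--Schwarz inequality, $Y:=\Phi(1+\kappa)\le1+\kappa s$. Both $\Phi'$ and $1/\Phi^2$ are non-increasing. Chebyshev's integral inequality for the measure $\Phi'(x)\,dx$, whose mass is $Y-1$, therefore gives
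\[
\int_1^{1+\kappa}\frac{(\Phi')^2}{\Phi^2}\,dx\ge\frac{\kappa s^2(1-1/Y)}{Y-1}=\frac{\kappa s^2}Y\ge\frac{\kappa s^2}{1+\kappa s}.
\]
Now apply~\eqref{Eq:Identity}.
\end{proof}

\subsection{Auxiliary results for the lower bounds}

Throughout this subsection, the standing conventions hold and $\theta=\theta^{(w)}$. Put $s_*:=\min(n/2,zkr/512)$. Then $s_*\ge z$ and, by Lemma~\ref{Lem:Gamma}(a),
\begin{equation}
\label{Eq:Star}
s_*\asymp zrm,\qquad\theta_1\gamma_t\ge4\lambda\quad\text{whenever $w\ge1/2$ and $z/2\le t\le s_*$}.
\end{equation}
We solve the nuclear norm problem exactly by exhibiting a dual certificate, a standard technique used for instance by \citet{AW}. The certificate fills in the weak entries so as to keep the operator norm small, in the spirit of the completion problem of \citet{Parrott}. Define
\[
g:=S_1/\theta_1,\qquad y:=\frac\lambda{4\theta_2},\qquad\zeta_t^\beta:=\max(\gamma_t-y,-\beta g_t)\quad(\beta\ge0),
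\]
and $\Gamma(x):=\sum_t\gamma_t^2\one\{\gamma_t>x\}$. Note that $0\le g\le\gamma$ and $\Gamma(x)\le z^2G(z^2/x^2)$.

\begin{lemma}
\label{Lem:Cert}
Suppose that, for some $\beta\ge0$,
\[
\langle\zeta^\beta,g\rangle\le0\qquad\text{and}\qquad(1-w)(1+\beta)\Gamma(y)<\|S_1\|_2^2.
\]
Then $\hat v_1=\pm\mathbf e_1$.
\end{lemma}

\begin{proof}
Since $\langle\zeta^0,g\rangle\ge0$, we may decrease $\beta$ until $\zeta:=\zeta^\beta$ is orthogonal to $g$. Its positive and negative parts satisfy $\zeta_+=(\gamma-y)_+$ and $\zeta_-\le\beta g$. Hence
\[
\|\zeta\|_2^2\le\|\zeta_+\|_2^2+\beta\langle\zeta_-,g\rangle=\|\zeta_+\|_2^2+\beta\langle\zeta_+,g\rangle\le(1+\beta)\Gamma(y).
\]
Let $B':=\mathbf e_1S_1^\top+(\theta-\theta_1\mathbf e_1)\zeta^\top$. As $0\le\gamma_t-\zeta_t\le y$, we have $\|B'-T\|_\infty\le\lambda$. The two terms of $B'$ have orthogonal row spaces and orthogonal column spaces, and their norms satisfy $\|S_1\|_2>\sqrt{1-w}\,\|\zeta\|_2$. Thus, for $\|M\|_*\le1$,
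\[
F(M)\le\langle B',M\rangle\le\|S_1\|_2,
\]
and the last inequality is strict unless $M=\mathbf e_1S_1^\top/\|S_1\|_2$. This matrix has $F(M)=\|S_1\|_2$, so it is the unique maximiser.
\end{proof}

\begin{prop}
\label{Prop:Collapse}
There are universal constants $C_2,C_3$ and a deterministic choice of $w$ such that $\hat v_1=\pm\mathbf e_1$ and the following hold.
\begin{enumerate}
\item[(a)] If $m\ge C_3\ell$, then $\tan^2\angle(\hat v_1,v)\gtrsim\rho_1$ and
\[
\sec^2\angle(\hat v_1,v)=\frac{L-\log(1+\ell+C_2)}{\ell+C_2}.
\]
\item[(b)] If $m<C_3\ell$, then $\tan^2\angle(\hat v_1,v)\gtrsim m/\ell^2\ge\rho_1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $\beta=w/(1-w)$ and put $\Gamma':=\Gamma((1-w)y)\ge\Gamma(y)$. If $\gamma_t\le(1-w)y$, then $\gamma_t+\beta g_t\le y$, so $\zeta_t^\beta=-\beta g_t$. Therefore
\[
\langle\zeta^\beta,g\rangle\le\Gamma'-\beta(\|g\|_2^2-\Gamma')=\frac{\Gamma'-\|S_1\|_2^2}{1-w}.
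\]
Both conditions of Lemma~\ref{Lem:Cert} thus hold if $\Gamma'<\|S_1\|_2^2$. Write $x:=(1-w)/w=\tan^2\angle(\mathbf e_1,v)$. Lemmas~\ref{Lem:Gamma} and~\ref{Lem:Gram} give
\[
\frac{\Gamma'}{z^2}\le G\Bigl(\frac{32zr}{1-w}\Bigr)\le\ell+\log(1+1/x)+C,\qquad
\frac{\|S_1\|_2^2}{z^2}\ge\frac{L-\log(1+x)-C}{1+x}.
\]
Since $x\log(1+1/x)\le1$ and $\log(1+x)\le x$, it suffices that
\begin{equation}
\label{Eq:Suff}
x(\ell+C_2)+\log(1+1/x)+C_2\le\log m
\end{equation}
for a suitable universal $C_2$. Choose $w$ so that
\[
x=\frac{\log m-\log(1+\ell+C_2)-C_2}{\ell+C_2}.
\]
For large enough $C_3$, the numerator is at least $\max\{1,\frac12\log(1+m/\ell)\}$. Hence $1/x\le\ell+C_2$, which verifies~\eqref{Eq:Suff}, and $x\gtrsim\rho_1$. The formula for the secant follows from $L=\ell+\log m$.

(b) Let $\eta>0$ be a small universal constant, and take $1-w=\eta^2m/\ell^2\le1/2$ and $\beta=\ell/\eta$. Here $L\lesssim\ell$, so $\langle\gamma,g\rangle$ and $\Gamma(y)$ are both at most $z^2G(\bar s)\lesssim z^2\ell$. By~\eqref{Eq:S} and~\eqref{Eq:Star}, $g_t\ge z/(8\sqrt t)$ for $z/2\le t\le s_*$. Thus $\|S_1\|_2^2\gtrsim z^2\log(2s_*/z)\gtrsim z^2\ell$. Since $(1-w)(1+\beta)\lesssim\eta$, the second condition of Lemma~\ref{Lem:Cert} holds for small $\eta$.

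For the first condition, note that $\zeta_t^\beta\le\gamma_t-\min(y,\beta g_t)$ and $y\asymp\beta\sqrt{z/(rm)}\asymp\beta z/\sqrt{s_*}$. Consequently,
\[
\langle\zeta^\beta,g\rangle\le\langle\gamma,g\rangle-\sum_{s_*/2\le t\le s_*}g_t\min(y,\beta g_t)\le Cz^2\ell-\frac{z^2\ell}{C\eta}.
\]
The constants do not depend on $\eta$, so this is negative for small $\eta$. Hence $\hat v_1=\pm\mathbf e_1$ and $\sin^2\angle(\hat v_1,v)=\eta^2m/\ell^2$.
\end{proof}

\subsection{An auxiliary result for Theorem~\ref{Thm:Loc}}

The limit law below is classical; see \citet{CH}. We include a proof because we need $z/n$ to be unrestricted.

\begin{lemma}
\label{Lem:Uni}
Let $\bar T=\Delta\gamma+\bar E$, where $\Delta>0$ and $\bar E$ is centred Gaussian with covariance~\eqref{Eq:Cov} for $\sigma=1$. Let $\hat z$ maximise $|\bar T_t|$. If $n\to\infty$ and $z\Delta^2/\log\log n\to\infty$, then $\Delta^2(\hat z-z)=O_{\PP}(1)$. If also $\Delta\to0$, then $\Delta^2(\hat z-z)$ converges in distribution to $\xi$.
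\end{lemma}

\begin{proof}
Put $y_t:=n(t-z)/\{z(n-t)\}$ for $t\ge z$, and $y_t:=n(t-z)/\{t(n-z)\}$ for $t<z$. Then $\gamma_t=\gamma_z(1+|y_t|)^{-1/2}$. Comparing means and covariances, we may write
\[
\bar T_t=\frac{D+W_0(y_t)}{\sqrt{1+|y_t|}},
\]
where $D\sim N(\Delta\gamma_z,1)$ is independent of the two-sided Brownian motion $W_0$. By~\eqref{Eq:Tail}, $\|\bar E\|_\infty=O_{\PP}(\sqrt{\log\log n})=o_{\PP}(\Delta\gamma_z)$. There is therefore a sequence $\epsilon_n\to0$, with $\epsilon_nz\Delta^2\to\infty$, such that $|y_{\hat z}|\le\epsilon_n$ and $\bar T_{\hat z}\ge D>0$ with probability tending to one.

The process $W(u):=DW_0(u/D^2)$ is a two-sided Brownian motion. Put $u_t:=D^2y_t$. Uniformly over $|y_t|\le\epsilon_n$,
\[
D(\bar T_t-D)=\{1+o(1)\}W(u_t)-\{1+o(1)\}|u_t|/2,\qquad u_t=\{1+o_{\PP}(1)\}\Delta^2(t-z).
\]
Hence $W(u_{\hat z})\ge|u_{\hat z}|/3$ with probability tending to one. Since $W(u)/u\to0$ almost surely as $|u|\to\infty$, it follows that $u_{\hat z}=O_{\PP}(1)$. If $\Delta\to0$, the points $u_t$ become dense in every compact interval. The function $W(u)-|u|/2$ is continuous with a unique maximiser, so $u_{\hat z}$ converges in distribution to $\xi$.
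\end{proof}

\end{document}
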